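# Heterogeneity Aware Group Testing With Few Tests per Sample: The Optimal Order and the Value of a Third Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group testing saves tests by pooling samples, and it saves more when the samples come in clusters of known prevalence. A common way to use this knowledge is to run a two-stage algorithm on each cluster. We show that this can be far from optimal when each sample may take part in at most $r$ tests. We assume noiseless tests, independent samples, zero-error recovery, and a population that grows while the prevalences stay fixed. For every $r\ge3$ and every heterogeneity profile, we determine the minimum expected number of tests over all adaptive algorithms within a factor $O(\log r)$. The answer is an explicit mixed norm of the cluster costs, which can be much smaller than their sum. With $C$ clusters, the worst-case loss from using only two stages and the worst-case loss from never mixing clusters are both $\Theta(C^{1-2/r})$. For each fixed $r\ge5$, three stages are order-optimal on every profile. For $r=3$, no fixed number of stages has this property, and we find the optimal $K$-stage cost up to an absolute constant for every $K\ge2$. Finally, for $r\ge5$ and prevalences tending to zero in fixed proportions, our three-stage algorithm and our converse agree within a factor $1+O((\log r)/r)$. The number of stages needed for $r=4$ is left open.

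**Index Terms**—Pooled testing, group testing, heterogeneous prevalence, finitely divisible samples, adaptivity.

## I. INTRODUCTION

Group testing originates with Dorfman [1], who observed that one negative test on a pool clears all of its samples. Choosing later pools from earlier outcomes can save tests, but every stage takes time. Two stages are widely regarded as a good compromise, and in the standard models they are within a constant factor of full adaptivity [2]–[5].

Two features of diagnostic testing are missing from those models. Patients differ in risk, and a specimen can be divided only a few times. Attia, Chang and Tandon [6] studied both. They split the population into $C$ clusters with known prevalences and apply two-stage doubly constant pooling [7] to each cluster. The total cost is then a sum over clusters, and they trace the benefit of heterogeneity to the concavity of the cost in the prevalence. Their converse covers conservative two-stage algorithms, and they leave open how the limit on tests per sample should enter it.

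This raises a more basic question. *With at most $r$ tests per sample, what does a heterogeneous population cost under the best algorithm of any kind?* In particular, is little lost by separating the clusters and stopping after two stages?

**Main contributions:** We answer these questions for noiseless zero-error testing of a large population of independent samples, with $r\ge3$.

1. We give a formula for the optimal adaptive cost of every profile. It is tight within $O(\log r)$, regardless of the number, sizes and prevalences of the clusters (Theorem 1).
2. We show that two-stage testing loses a factor $\Theta(C^{1-2/r})$ in the worst case, even if it mixes clusters and is not conservative. Separating the clusters loses the same factor, even with unlimited stages (Corollary 1).
3. For fixed $r\ge5$, we show that three stages are order-optimal on every profile. For $r=3$, we determine the order of the $K$-stage cost for all $K\ge2$, and find that no fixed $K$ suffices (Theorem 2).
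4. For $r\ge5$, as all prevalences tend to zero in fixed proportions, we determine the cost within $1+O((\log r)/r)$, uniformly over profiles (Theorem 3).

**Related work:** The limit on tests per sample was studied for identical samples in [8]–[10]. With $k$ positives among $N$ samples in the sparse regime, Tan and Scarlett [9] and Gebhard *et al.* [10] locate the adaptive optimum within a factor of about $e$ of $rk(N/k)^{1/r}$. At a common fixed prevalence, the two-stage designs of [5], [7] already attain the corresponding order.

For unequal risks, Hwang [11] optimized Dorfman testing, and [12] optimized hierarchical procedures. Adaptive algorithms with no limit on tests per sample are compared with the entropy in [13], [14], and entropy is additive over clusters. Brier *et al.* [15] mix risk groups adaptively to recover losses of several percent. The unbounded gaps found here need unequal risks and the limit $r$ together.

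Several of our tools are adapted from earlier work. The two-stage converse uses the hidden-sample method of [4], [5]. Our general converse refines the observation in [9], [10] that few tests can be positive. Successive cancellation, and the use of one constraint per subset of users, come from multiple-access coding [16]. Approximate recovery followed by a clean-up stage appears in [17], and union bounds indexed by the number of missed positives appear in [18].

## II. SYSTEM MODEL

There are $N$ samples in $C$ clusters. Cluster $c$ has $\alpha_cN$ samples, where $\alpha_c>0$ and we ignore rounding. Each is positive independently with known probability $p_c\in(0,1)$. We write $p_i$ for the prevalence of sample $i$, $q_i=1-p_i$, and $X$ for the set of positives. Let
$$k_c=\alpha_cp_c,\qquad k(A)=\sum_{c\in A}k_c ,$$
and use the same notation for sums of other vectors.

A test is positive exactly when its pool meets $X$. An algorithm must identify $X$ in every case, and may place each sample in at most $r$ tests, individual tests included. Throughout,
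$$r\ge3,\qquad j=r-2 .$$

In a $K$-stage algorithm, the pools of a stage depend only on outcomes from earlier stages. The *cost* is the expected number of tests divided by $N$. Let $T_K$ be the limit superior, as $N\to\infty$, of the minimum cost with $K$ stages. Define $T_\infty$ in the same way with no limit on stages. Randomization does not help, since the best random seed can be fixed. Our converse arguments hold for every $N$.

An algorithm is *separated* if no pool meets two clusters. We write $T^{\rm sep}$ for the optimal cost of separated algorithms with unlimited stages.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, independent of $r$, $K$, $C$ and the profile. The only norm we use is
$$\|v\|=\Big(\sum_l |v_l|^{r/2}\Big)^{2/r}.$$

## III. OVERVIEW OF TWO-STAGE GROUP TESTING

Define
$$f(p)=rp^{1-1/r}-(r-1)p,\qquad S=\sum_c\alpha_cf(p_c).\tag{1}$$
The function $f$ is concave and satisfies $p\ln(e/p)\le f(p)\le1$. The following lemma (proved in Appendix A by standard methods) gives our baseline.

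**Lemma 1:** *For every profile, $S/3\le T_2\le3S$. The upper bound is attained by a separated algorithm whose second stage is individual testing.*

Thus, within two stages, the picture in [6] is correct up to a constant: the cost is a sum of a concave function of the prevalences.

Our algorithms finish with Dorfman's procedure, in a form that needs no independence.

**Lemma 2 (Dorfman step):** *Suppose that a set selected from earlier outcomes contains, in expectation, $\nu$ negatives and $d$ positives. It can be resolved in two stages, with two tests per sample and at most $2\sqrt{\nu d}+2d+1$ tests in expectation.*

*Proof:* If $d=0$, no test is needed. Otherwise use pools of size $s=\max\{1,\lceil\sqrt{\nu/d}\,\rceil\}$ and retest the members of positive pools individually. This takes at most $(\nu+d)/s+1+sd$ tests in expectation. ∎

## IV. MAIN RESULTS AND DISCUSSIONS

### A. The Optimal Cost of a Heterogeneity Profile

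We group the clusters at two resolutions. For $l\ge0$, *scale* $l$ and its two-stage cost are
$$\mathcal C_l=\{c:\ 2^{-r(l+1)}<p_c\le2^{-rl}\},\qquad t_l=\sum_{c\in\mathcal C_l}\alpha_cf(p_c).$$
For $w\ge0$, *band* $w$ is the set of scales $B_w=\{2^w-1,\dots,2^{w+1}-2\}$. Smaller indices mean higher risk. Define
$$\Phi=\sum_{w\ge0}\Big(\sum_{l\in B_w}t_l^{\,r/2}\Big)^{2/r}.\tag{2}$$
For comparison, $S=\sum_lt_l$.

**Theorem 1:** *For every $r\ge3$ and every profile,*
$$\max\Big\{\frac{\Phi}{\ln r},\ \|t\|\Big\}\ \lesssim\ T_\infty\ \lesssim\ \Phi .$$

The upper bound is proved in Appendix B and the lower bounds in Appendix C.

The algorithm places all samples of a band in the same pools for their first $r-2$ tests. It then resolves the scales in order of decreasing risk. Once the riskier positives are known, so are the pools they occupied. All other pools are as informative about the remaining samples as if the riskier samples had never been added. Hence one set of tests serves many scales. The last two tests of each sample are not shared in this way, which produces the exponent $r/2$.

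Sharing fails between distant bands. A positive sample effectively loses one of its $r$ tests whenever a riskier positive joins it in a pool. If the two risks are too far apart, this rare loss dominates the cost. This produces the outer sum in (2).

**Corollary 1:** *For every $r\ge3$ and $C\ge1$, with suprema over all profiles with $C$ clusters,*
$$\sup\frac{T_2}{T_\infty}\ \asymp\ \sup\frac{T^{\rm sep}}{T_\infty}\ \asymp\ C^{1-2/r}.$$

*Proof:* Lemma 1 gives $T_2\asymp S$ and $T^{\rm sep}\lesssim S$. Once the statuses outside cluster $c$ are fixed, a separated algorithm is a valid algorithm for cluster $c$ alone. Applying the bound $T_\infty\gtrsim\|t\|$ to each cluster therefore gives $T^{\rm sep}\gtrsim S$.

At most $C$ of the $t_l$ are nonzero, so Hölder's inequality gives $S\le C^{1-2/r}\|t\|\lesssim C^{1-2/r}T_\infty$. For the reverse direction, choose $L=2^w-1\ge2rC$ and set
$$p_c=2^{-r(L+c)},\qquad \alpha_c=\tau/f(p_c),\qquad c=1,\dots,C,\tag{3}$$
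where $\tau$ normalizes the fractions. The clusters occupy distinct scales of band $w$, so $S=C\tau$ and $\Phi=C^{2/r}\tau$. ∎

### B. The Number of Stages

The algorithm just described spends two stages on every scale. Whether this can be avoided depends on $r$.

**Theorem 2:** *The following hold for every profile.*

*(a) If $r\ge5$, then $T_3\lesssim r\Phi$, and hence $T_3\lesssim(r\ln r)\,T_\infty$.*

*(b) For all $r\ge3$ and $K\ge2$, we have $T_K\lesssim\Phi+K^{-(1-2/r)}S$.*

*(c) If $r=3$, then $T_K\asymp\Phi+K^{-1/3}S$ for all $K\ge2$.*

The three parts are proved in Appendices D, B and E, respectively.

For part (a), we merge samples into blocks whose size depends on their risk. Almost all positive blocks, on all scales, can then be identified jointly from the first stage. Our proof needs three shared tests per block, which means $r\ge5$. When $r=3$ there is only one shared test, and part (c) shows that the riskier samples must be removed step by step.

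### C. The Constant at Low Prevalence

For a nonnegative vector $\kappa$ indexed by clusters, call a positive vector $y$ *feasible for $\kappa$* if
$$\sum_{c\in A}\kappa_c\ln y_c\ \ge\ \kappa(A)\ln\frac{\kappa(A)}e\quad\text{for every set }A\text{ of clusters},\tag{4}$$
with $0\ln0=0$. Define
$$\Psi(\kappa)=r\Big(\inf_{y\text{ feasible}}\ \sum_c\kappa_c\sqrt{y_c^{\,j}/p_c}\Big)^{2/r},\qquad \eta_r=\frac jr\,(4j)^{-2/r}.\tag{5}$$
The infimum is a convex program in the variables $\ln y_c$.

**Theorem 3:** *Fix $r\ge5$ and a profile, and multiply all prevalences by $\varepsilon$. Evaluating $T_K$ and $\Psi(k)$ on the scaled profile,*
$$\eta_r\ \le\ \liminf_{\varepsilon\to0}\frac{T_\infty}{\Psi(k)}\ \le\ \limsup_{\varepsilon\to0}\frac{T_3}{\Psi(k)}\ \le\ e^{9/r}.$$

The proof is in Appendix D. Both ends are $1+O((\ln r)/r)$, and neither depends on the profile. The proportional scaling is the one used in the simulations of [6].

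## V. EXAMPLES AND COMPARISONS

• **Many scales in one band:** For the profile (3), the optimal costs are as follows, up to absolute constants. The three-stage entry follows from (16) in Appendix D.

| Class of algorithms | Cost divided by $\tau$ |
|---|---|
| Separated, any number of stages | $C$ |
| Two stages, arbitrary mixing | $C$ |
| $K\ge2$ stages, $r=3$ | $C^{2/3}+CK^{-1/3}$ |
| Three stages, $r\ge5$ | $C^{2/r}$ |
| Unrestricted | $C^{2/r}$ |

When $r\ge\max\{5,\log_2C\}$, three stages resolve all $C$ clusters for a constant multiple of the cost of one.

• **Very small or very large spread:** If all prevalences exceed $2^{-r}$, only scale $0$ is occupied and $\Phi=S$. We also have $\Phi=S$ when each band contains at most one cluster. Large gains therefore require risks that are spread out, but not too far.

• **Constrained pool size:** Suppose that pools may hold at most $s_{\max}$ samples. Splitting oversized pools adds at most $r/s_{\max}$ to the cost. Every sample must be tested, so the cost is at least $1/s_{\max}$. For fixed $r$, the characterizations in Lemma 1 and Theorems 1 and 2 thus remain valid, up to constants, after adding $1/s_{\max}$.

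## VI. CONCLUSION

For each fixed limit $r\ge3$ on tests per sample, we determined the order of the optimal zero-error cost for every heterogeneity profile. That cost is not additive over clusters, and two stages can miss it by an unbounded factor. A third stage restores the optimal order when $r\ge5$, while no fixed number of stages does so when $r=3$.

We have not decided whether a bounded number of stages suffices for $r=4$. The three-stage decoder uses exhaustive search, although the algorithm of Theorem 1 does not. Our constants are not optimized, and large gaps require very small prevalences and very large populations. We make no claim about savings at the prevalences of a particular disease.

## APPENDIX A
## PROOF OF LEMMA 1

*Upper bound.* Consider a cluster with $n$ samples and prevalence $p$, and let $\rho=\min\{r,\lceil\log_2(1/p)\rceil\}$. In each of $\rho-1$ rounds, put every sample in a uniformly random one of $\lceil np^{1-1/\rho}\rceil$ pools. Then test individually every sample that was in no negative pool.

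By the law of large numbers, a negative sample is retested with probability at most $p^{(\rho-1)/\rho}+o(1)$. The limiting cost per sample is therefore at most $\rho p^{1-1/\rho}+p$. If $p\le2^{-r}$, then $\rho=r$ and $rp^{1-1/r}\le2f(p)$, so the cost is at most $3f(p)$. Otherwise it is at most $p(3+2\log_2(1/p))\le3p\ln(e/p)\le3f(p)$.

*Lower bound.* Call sample $i$ *hidden* if each first-stage pool containing it contains another positive. Let $W$ be the set of samples in no negative first-stage pool. If $i$ is hidden, then $i\in W$, and both $W$ and $W\setminus\{i\}$ agree with the first-stage outcomes. The second stage must then include a pool that meets $W$ exactly in $\{i\}$. So every hidden sample needs its own test. In particular, a sample that is not tested alone in the first stage is in at most $r-1$ first-stage pools.

Divide the unit cost of each first-stage pool $P$ among its members, in shares $\theta_{P,i}=p_i/\sum_{v\in P}p_v$. Write
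$$a_ip_i=\sum_{P\ni i}\theta_{P,i}+\Pr(i\text{ hidden}).$$
The expected number of tests is at least $\sum_ia_ip_i$. If some share of $i$ is at least $1/2$, then $a_ip_i\ge f(p_i)/3$.

Otherwise, the inequality $1-e^{-x}\ge x/(1+x)$ shows that each $P\ni i$ contains another positive with probability at least $(1+2\theta_{P,i}/p_i)^{-1}$. Increasing events under a product measure are positively correlated [19]. Using this and then the AM–GM inequality twice,
$$\frac1{p_i}\le a_i\Big(1+\frac{2a_i}{r-1}\Big)^{r-1}\le\Big(\frac{3a_i+r-1}{r}\Big)^r .$$
This rearranges to $a_ip_i\ge f(p_i)/3$. ∎

## APPENDIX B
## UPPER BOUNDS IN THEOREMS 1 AND 2(b)

Put $u_l=2^lk(\mathcal C_l)$. From (1),
$$ru_l/2\le t_l\le2ru_l\qquad(l\ge1).\tag{6}$$

Consider the samples in a set $\mathcal L$ of scales, all at least $L\ge1$. Norms below are over $\mathcal L$. Let $U=\|u\|>0$. For $M>0$ define the loads
$$\lambda=\frac1M\sum_{l\in\mathcal L}k(\mathcal C_l),\qquad \Lambda_l=\frac1M\sum_{l'\in\mathcal L,\ l'\ge l}k(\mathcal C_{l'}).$$
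Taking $u$ to be zero outside $\mathcal L$, we have $2^l\Lambda_l=M^{-1}\sum_{d\ge0}2^{-d}u_{l+d}$. A geometric sum and the triangle inequality give
$$\lambda\le2^{1-L}U/M,\qquad \|(2^l\Lambda_l)_l\|\le2U/M.\tag{7}$$

**Lemma 3:** *If $\mathcal L\subseteq[L,2L]$, these samples can be resolved in $2|\mathcal L|+1$ stages at limiting cost at most $16rU$.*

*Proof:* Let $M=16U$. The first stage has $j$ rounds. In each round, every sample joins a uniformly random one of $\lceil MN\rceil$ pools. Samples in a negative pool are declared negative.

Next, process the scales in increasing order. When scale $l$ is reached, call a pool *masked* if it contains a positive from an earlier scale. The masked pools are known at this point. For each $I\subseteq\{1,\dots,j\}$, form the class of samples of scale $l$ whose pools are all positive and are masked exactly in the rounds $I$. Apply Lemma 2 to these classes in parallel. No sample is tested more than $j+2=r$ times.

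The number of positives in each scale concentrates, and the rounds are independent given $X$. After division by $N$ and up to $o(1)$, class $I$ therefore contains in expectation

- at most $k(\mathcal C_l)\lambda^{|I|}$ positives, and
- at most $2^{r(l+1)}k(\mathcal C_l)\lambda^{|I|}\Lambda_l^{j-|I|}$ negatives.

Here we used $\alpha(\mathcal C_l)\le2^{r(l+1)}k(\mathcal C_l)$. The classes are disjoint, so the terms $2d$ in Lemma 2 contribute at most $2k(\mathcal C_l)$. By the binomial theorem, scale $l$ costs at most
$$2^{1+r/2}\,u_l\,z_l^{\,j/2}+2k(\mathcal C_l),\qquad z_l=2^l\big(\lambda+\sqrt{\Lambda_l}\big)^2 .$$

Since $z_l\le2^{l+1}(\lambda^2+\Lambda_l)$ and $l\le2L$, (7) gives $\|z\|\le2(1/32+1/8)\le1/2$. Hölder's inequality gives
$$\sum_lu_lz_l^{j/2}\le U\|z\|^{j/2}\le2^{-j/2}U .$$
The total cost is at most $16jU+4U+2U\le16rU$. ∎

For Theorem 1, use Lemma 1 on scale $0$ and Lemma 3 on every other band. By (6), the cost is $\lesssim\Phi$.

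For Theorem 2(b), the case $K=2$ is Lemma 1. For $K\ge3$, let $G=\lfloor(K-1)/2\rfloor\ge K/4$. In each band, sort the scales by decreasing $t_l$ and cut them into consecutive groups of $G$, as is common in compressed sensing [20]. Apply Lemma 3 to all groups in parallel, again using Lemma 1 on scale $0$.

The first groups contribute $\lesssim\Phi$. Each later group has norm at most $G^{2/r-1}$ times the sum of the $t_l$ in the preceding group. The later groups thus contribute $\lesssim G^{2/r-1}S$. ∎

## APPENDIX C
## LOWER BOUNDS IN THEOREM 1

Fix a deterministic algorithm of cost $T$ and run its tests one at a time. A sample is *cleared* once it has been in a negative test. We delete cleared samples from later pools and omit empty pools, which loses no information. We use three facts.

**(F1)** Given the outcomes so far and the statuses of any other samples, an uncleared sample $v$ is positive with probability at least $p_v$. Indeed, adding $v$ to a set consistent with those outcomes leaves it consistent.

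**(F2)** Every negative sample is eventually cleared, and every positive sample is the only positive in some pool. Otherwise, changing its status would change no outcome. In particular, at least $|X|$ tests are used.

**(F3)** A negative sample that has been in $r-1$ positive tests is later tested alone. To see this, note that by (F2) such a sample $i$ has an $r$th test. Let $W\supseteq X$ be the uncleared set just before that test. Both $W$ and $W\setminus\{i\}$ agree with the past. If the pool contained another sample, both would make it positive. Since $i$ is never tested again, they could never be distinguished.

By (F2) and the entropy bound,
$$\sum_ck_c\le T,\qquad \sum_ck_c\log_2(1/p_c)\le T.$$
In scale $0$ we have $f(p)\le p(1+\log_2(1/p))$, because $2^x\le1+x$ on $[0,1]$. Consequently,
$$t_0\le2T,\qquad r\sum_{l\ge1}k(\mathcal C_l)\le T.\tag{8}$$

### A. A Bound in Terms of Local Tests

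Let $\mathcal A$ be a set of clusters with prevalences at most $2^{-r}$. Declare some family of pools to be *local*, including all singletons from $\mathcal A$. Let $NT_{\rm loc}$ be the expected number of local tests, and put $V=T_{\rm loc}+rk(\mathcal A)$.

An observer watches the run and *inspects* certain samples of $\mathcal A$, learning their statuses. The algorithm is not told the results. A sample is inspected just before its $(r-1)$th test, provided that this test and all its earlier tests are local. A sample with fewer than $r-1$ tests, all local, is inspected at the end. Simultaneous inspections take place in index order.

Let $N\kappa_c$ be the expected number of inspected positives in cluster $c$. Every sample of $\mathcal A$ whose tests are all local is inspected.

**Lemma 4:** *With these definitions,*
$$V\ \ge\ \eta_r\Psi(\kappa)\ \ge\ \frac{\eta_r\,r}{e}\,\big\|(2^l\kappa(\mathcal C_l))_l\big\| .$$

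*Proof:* Clusters with $\kappa_c=0$ contribute nothing to $\Psi(\kappa)$ and are omitted from sums over $c$. Let $h_i$ be the observer's conditional probability that $i$ is positive, just before inspecting it.

*Step 1: the last two tests.* We claim that
$$\mathbb E\sum_{i\text{ inspected}}\sqrt{h_i}\ \le\ 2NV.\tag{9}$$
Consider a local test preceded by $b$ inspections. Condition on what the observer knew before them, and let $\pi$ be the probability that at least one finds a positive.

Sum $h_i$ over the inspections up to and including the first positive one, or over all of them if there is none. This sum has mean $\pi$. By Cauchy–Schwarz, the corresponding sum of $\sqrt{h_i}$ has mean at most $\sqrt{b\pi}\le(1+b\pi)/2$. The remaining inspections contribute at most $b\pi$. This test therefore contributes at most $1/2+3b\pi/2$.

Summed over tests, $b\pi$ counts in expectation the samples whose batch of inspections contains a positive. Each negative sample so counted has $r-1$ positive tests, so by (F3) it has its own local test. In the inspections at the end, $h_i$ is the indicator of $i\in X$. Hence the left side of (9) is at most $N(2T_{\rm loc}+\frac32k(\mathcal A))\le2NV$.

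*Step 2: the first $j$ tests.* Fix $A\subseteq\mathcal A$ with $\kappa(A)>0$, and fix $\sigma\in(0,1]$. Let $Z=Z(X)$ be the set of inspected positives in the clusters $A$. Consider the following auxiliary experiment, with law $Q$. Draw $X'$ from the prior and simulate the algorithm and the observer by these rules:

- A pool that contains a member of $X'$ or an already marked sample is positive.
- Any other local pool is positive with probability $\sigma/(1+\sigma)$. All remaining pools are negative.
- When a sample $i\notin X'$ from the clusters $A$ is inspected, it is marked with probability $h_i/(1+h_i)$.
- An inspection reports "positive" exactly when the sample is in $X'$ or is marked.

Here $h_i$ is computed from the simulated history. The experiment stops if that history is impossible in the real process.

For each $X$, let $\omega(X)$ be the outcome that has $X'=X\setminus Z$ and reproduces the real run on $X$. Its marked set is $Z$, so $\omega$ is injective.

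In $\omega(X)$, a coin must make a pool positive only when all positives in that pool are members of $Z$ not yet inspected. Each member of $Z$ has at most $j$ tests before its inspection, and these are local. So there are at most $j|Z|$ such coins. Using $1/(1+x)\ge e^{-x}$,
$$\frac{Q(\omega(X))}{\Pr(X)}\ \ge\ \prod_{i\in Z}\frac{q_ih_i\sigma^j}{p_i}\cdot\exp\Big(-\sigma\,\#\{\text{local tests}\}-\sum_{i\text{ inspected in }A}h_i\Big).$$

The left side has expectation at most $1$, so its logarithm has nonpositive mean. The last sum has mean $\mathbb E|Z|=N\kappa(A)$. Set $M=V/j$ and choose $\sigma=\kappa(A)/M$, which is at most $1$. We obtain
$$\frac1N\,\mathbb E\sum_{i\in Z}\ln\frac{ep_i}{q_ih_i}\ \ge\ j\kappa(A)\ln\frac{\kappa(A)}{eM}.\tag{10}$$

*Step 3: combining the bounds.* Let $Z_c$ be the set of inspected positives in cluster $c$, and define $y_c$ by
$$j\kappa_c\ln\frac{y_c}M=\frac1N\,\mathbb E\sum_{i\in Z_c}\ln\frac{ep_c}{q_ch_i}.$$
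By (10), $y$ is feasible for $\kappa$. From (9), the definition of $h_i$, and Jensen's inequality,
$$2V\ \ge\ \frac1N\sum_c\mathbb E\sum_{i\in Z_c}h_i^{-1/2}\ \ge\ \sum_c\kappa_c\Big(\frac{q_c\,y_c^{\,j}}{e\,p_cM^j}\Big)^{1/2}.$$
Since $q_c\ge7/8$, the infimum in (5) is at most $4jM^{r/2}$. This is the first inequality of the lemma.

For the second, apply Jensen's inequality and (4) with $A=\mathcal C_l$. For any feasible $y$, scale $l$ contributes at least $2^{rl/2}\kappa(\mathcal C_l)\,(\kappa(\mathcal C_l)/e)^{j/2}$ to the sum in (5). ∎

Take $\mathcal A$ to be all clusters in scales $l\ge1$, and let every pool be local. Then $\kappa=k$ on $\mathcal A$. Since $\eta_r\gtrsim1$, Lemma 4 with (6) and (8) gives $T\gtrsim\|t\|$.

### B. Distant Bands Cannot Share Tests

Let $D=\lceil\log_2(4r^2)\rceil$. For each $w\ge1$, apply Lemma 4 to the clusters of band $w$. Call a pool local if its riskiest sample lies in one of the bands $w-D,\dots,w$. A pool is local for at most $D+1$ bands, so (8) gives
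$$\sum_{w\ge1}r\,\big\|(2^l\kappa(\mathcal C_l))_{l\in B_w}\big\|\ \lesssim\ (D+2)\,T.\tag{11}$$

It remains to bound $k-\kappa$. Fix $l\in B_w$. A sample of scale $l$ escapes inspection only if it is pooled with a sample $v$ from a band below $w-D$. This requires $w\ge D+1$, so $l\ge4r^2$. Since $2^w\le2l$,
$$p_v\ \ge\ 2^{-r2^{w-D}}\ \ge\ 2^{-l/(2r)}.$$

Let $Z$ now be the set of positives of scale $l$ that share some pool with a positive from another scale. For each sample of scale $l$, apply (F1) at its first nonlocal test, conditioning on that sample being positive. This gives
$$\mathbb E|Z|\ \ge\ 2^{-l/(2r)}N\big(k(\mathcal C_l)-\kappa(\mathcal C_l)\big).\tag{12}$$

To bound $\mathbb E|Z|$ from above, we use a simpler auxiliary experiment. Draw $X'$ from the prior. Pools that meet $X'$ are positive, and every other pool is positive with probability $\sigma/(1+\sigma)$.

Map $X$ to the outcome that has $X'=X\setminus Z$ and reproduces the real test results. The map is injective, because those results determine $X$. Each member of $Z$ has a pool that meets $X'$, so at most $(r-1)|Z|$ coins must make a pool positive. As in Step 2,
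$$\mathbb E\sum_{i\in Z}\ln\frac{q_i\sigma^{r-1}}{p_i}\ \le\ \sigma NT\qquad(0<\sigma\le1).$$

Take $\sigma=4\cdot2^{-rl/(r-1)}\le1$. Since $q_i/p_i\ge2^{rl-1}$, each logarithm is at least $(2r-3)\ln2\ge2r/3$. Hence $\mathbb E|Z|\le(6/r)\,2^{-l-l/r}NT$. With (12),
$$\sum_{l\ge1}r2^l\big(k(\mathcal C_l)-\kappa(\mathcal C_l)\big)\ \le\ 6T\sum_{l\ge4r^2}2^{-l/(2r)}\ \le\ 24r\,4^{-r}T\ \le\ 2T.$$
Together with (6), (8), (11) and the triangle inequality, this gives $\Phi\lesssim T\ln r$. ∎

## APPENDIX D
## PROOFS OF THEOREMS 2(a) AND 3

**Lemma 5:** *Let $r\ge5$. Consider any set of clusters, a vector $y$ feasible for their $k$, and $M>0$. Put*
$$\lambda_c=\frac{k_c}M,\quad \lambda=\sum_c\lambda_c,\quad b_c=\frac{y_c}M,\quad \beta_c=e^9b_c^{\,j},\quad \gamma=2\lambda^2,\quad \delta=j\gamma\ln\frac e\gamma .$$
*If $\lambda\le1/2$ and all $\beta_c\le1$, these clusters can be resolved in three stages at limiting cost at most*
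$$jM+2\sum_ck_c\sqrt{\beta_c/p_c}+6\lambda M+\Big(8\delta M\sum_c\alpha_c(\lambda^j+\beta_c)\Big)^{1/2}.\tag{13}$$

### A. The Algorithm

Cut cluster $c$ into blocks of $m_c=\lceil\beta_c/p_c\rceil$ samples, and test the boundedly many leftover samples individually. There are at most $Nk_c/\beta_c$ blocks. Call a block positive if it contains a positive sample. Let $\mu_c\le Nk_c$ be the expected number of positive blocks, and set $n_c=\lceil\mu_c+N^{2/3}\rceil$.

The first stage has $j$ rounds. In each round, every block joins a uniformly random one of $M'=\lceil MN\rceil$ pools. A list of blocks is *admissible* if it has exactly $n_c$ blocks from each cluster $c$ and every positive pool contains a listed block. Choose an admissible list from the outcomes, or the empty list if none exists.

In the remaining two stages, apply Lemma 2 to the listed samples of each cluster. Also apply it to one further class, consisting of all unlisted samples whose pools were all positive. Every other sample has been cleared, so the algorithm never errs.

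We show below that, with probability $1-o(1)$, the list misses fewer than $\delta M'$ positive blocks. Assume this for now. The listed samples of cluster $c$ have limiting cost at most
$$2k_c\sqrt{m_c}+2k_c\le2k_c\sqrt{\beta_c/p_c}+4k_c .$$

A negative sample of cluster $c$ shares its block with a positive with probability at most $(m_c-1)p_c\le\beta_c$. If it does not, all of its pools are positive with probability at most $\lambda^j+o(1)$. Given the block statuses and the pooling, a positive block has at most $1+(m_c-1)p_c\le2$ positives in expectation.

Up to $o(N)$, the further class thus has at most $N\sum_c\alpha_c(\lambda^j+\beta_c)$ negatives and at most $NM\min\{2\delta,\lambda\}$ positives in expectation. Lemma 2 now gives (13).

### B. An Entropy Inequality

Let $0\le x_c\le\lambda_c$ with $x=\sum_cx_c>0$, and put
$$R=\sum_cx_c\ln b_c-x\ln(x/e).$$
The function $R$ is concave in $(x_c)$, and (4) makes it nonnegative at the vertices of this box. Hence $R\ge0$. We claim that
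$$2\sum_cx_c\ln\frac{\lambda_c}{x_c}\ \le\ 3R+(3+2\ln3)\,x.\tag{14}$$

Set $a_c=eb_c/x$, so that $R=\sum_cx_c\ln a_c$. Let $F(\theta)=\sum_{c:\,a_c\le\theta}\lambda_c$. Applying (4) to $\{c:a_c\le\theta\}$ gives $F(\theta)\le x\theta$. Writing $\ln_+=\max\{\ln,0\}$ and $\varphi_c=\min\{1,a_c^{-3/2}\}$, we get
$$\sum_c\lambda_c\varphi_c=\frac32\int_1^\infty F(\theta)\,\theta^{-5/2}d\theta\le3x,\qquad \sum_cx_c\ln_+\frac1{a_c}\le\int_0^1\frac{F(\theta)}\theta\,d\theta\le x .$$
By the first bound and Jensen's inequality, $\sum_cx_c\ln(\lambda_c\varphi_c/x_c)\le x\ln3$. Using the second bound,
$$\sum_cx_c\ln\frac{\lambda_c}{x_c}\le x\ln3+\frac32\sum_cx_c\ln_+a_c\le x\ln3+\frac32(R+x).$$
This proves (14).

### C. The List Misses Few Blocks

With probability $1-o(1)$, each cluster $c$ has between $n_c-3N^{2/3}$ and $n_c$ positive blocks. In that case an admissible list exists. Condition on such a set of positive blocks.

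In a given round, the expected number of positive blocks that share their pool with another positive block is at most $(\lambda^2+o(1))M'$. Moving one block changes this number by at most $2$. By the bounded differences inequality, with probability $1-o(1)$ it is at most $g=\lfloor\gamma M'\rfloor$ in every round. Condition also on such a placement of the positive blocks. The pools of the negative blocks remain independent and uniform.

Consider a list of the prescribed sizes that misses $s_c=x_cM'$ positive blocks of cluster $c$, where $s=\sum_cs_c=xM'$ and $x\ge\delta>\gamma$. It contains between $s_c$ and $s_c+3N^{2/3}$ negative blocks of cluster $c$. Let $s'$ be their total number. By $\binom nm\le(en/m)^m$, the number of lists with a given $(s_c)$ is at most
$$\exp\Big(M'\sum_cx_c\Big[\ln\frac{e\lambda_c}{x_c}+\ln\frac{e\lambda_c}{\beta_cx_c}\Big]+o(N)\Big).$$

In each round, there are at least $s-g$ pools whose only positive block is missed. If the list is admissible, each of them receives one of its $s'$ negative blocks. For one round, this has probability at most
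$$\frac{s'!}{(s'-s+g)!\,(M')^{s-g}}=\exp\Big(M'\Big[x\ln\frac xe+\gamma\ln\frac e\gamma\Big]+o(N)\Big).$$

The $j$ rounds are independent. The expected number of admissible lists with this $(s_c)$ is therefore at most $\exp(M'E+o(N))$, where
$$E=2\sum_cx_c\ln\frac{\lambda_c}{x_c}-7x-jR+\delta.\tag{15}$$
Here $x_c\le\lambda_c+o(1)$. By uniform continuity, the excess can be absorbed in the $o(N)$ term, uniformly in $(s_c)$.

Since $j\ge3$ and $R\ge0$, (14) gives $E\le-(4-2\ln3)x+\delta\le-0.8\,\delta$. There are only polynomially many vectors $(s_c)$, so a union bound completes the proof of Lemma 5. ∎

### D. Proof of Theorem 2(a)

Let $\mathcal L\subseteq[L,L+L/(2r)]$ be a set of scales, for a real $L\ge1$, and use the notation of (7). Take $M=64U$, and take $y_c=M\Lambda_l$ for $c\in\mathcal C_l$.

To check feasibility, order the clusters of a set $A$ by decreasing scale index. Each $b_c$ is at least the total load of the clusters up to and including $c$. Thus $\sum_{c\in A}\lambda_c\ln b_c\ge\int_0^{\lambda(A)}\ln\theta\,d\theta$, which is (4). By (7), $\lambda\le2^{-L-5}\le1/64$, so $\beta_c\le e^9\lambda^j\le1$.

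By Hölder's inequality and (7), the second term of (13) is at most
$$2e^{9/2}\,2^{r/2}\sum_lu_l(2^l\Lambda_l)^{j/2}\ \le\ 2e^{9/2}\,2^{r/2}\,32^{-j/2}\,U\ \lesssim\ U .$$
Also $\sum_c\alpha_c\le\lambda M\,2^{rL+L/2+r}$. Using $\sqrt\lambda\ln(1/\lambda)\le1$, the square of the last term of (13) is
$$\lesssim\ jM^2\lambda^{r+1}\ln(1/\lambda)\,2^{rL+L/2+r}\ \le\ j\,2^{-4r}M^2\ \lesssim\ U^2 .$$
By (6), the three-stage cost of $\mathcal L$ is therefore
$$\lesssim\ rU\ \lesssim\ \|(t_l)_{l\in\mathcal L}\|.\tag{16}$$

Every band with $w\ge1$ can be partitioned into at most $2r$ such sets. Run them all in parallel, and use Lemma 1 on scale $0$. The total cost is $\lesssim r\Phi$. ∎

### E. Proof of Theorem 3

When the prevalences are multiplied by $\varepsilon$, so are $k$ and the feasible vectors $y$. Hence $\Psi(k)$ is proportional to $\varepsilon^{1-1/r}$. It is positive, because (4) bounds each $y_c$ below by $k_c/e$.

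For small $\varepsilon$, apply Lemma 4 to all clusters with every pool local. This gives $T_\infty+r\sum_ck_c\ge\eta_r\Psi(k)$. Since $\sum_ck_c=O(\varepsilon)$, the lower bound follows.

For the upper bound, fix a feasible vector for the unscaled profile and scale it by $\varepsilon$. Let $J=\sum_ck_c\sqrt{y_c^{\,j}/p_c}$, and apply Lemma 5 with $M=(e^{9/2}J)^{2/r}$. Both $\lambda$ and the $b_c$ are proportional to $\varepsilon^{1/r}$, so the lemma applies for small $\varepsilon$.

The first two terms of (13) sum to $rM=e^{9/r}rJ^{2/r}$. The other two are $O(\varepsilon)$ and $O(\varepsilon^{1-1/(2r)}\sqrt{\ln(1/\varepsilon)})$, which are both $o(\Psi(k))$. Let $\varepsilon\to0$, and then take the infimum over the feasible vector. ∎

## APPENDIX E
## PROOF OF THEOREM 2(c)

Let $r=3$. By Theorems 1 and 2(b), it suffices to show that every $K$-stage algorithm of cost $T$ satisfies $S\lesssim K^{1/3}T$.

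*Splitting the tests.* Order the tests within each stage. Split each pool into three parts, according to whether it is the first, second or third test of the sample. In each stage, run all first parts, then all second parts, then all third parts, omitting cleared samples and empty parts.

The original outcomes can be recovered, so this is a valid algorithm, and (F2) and (F3) apply to it. Its expected number of tests $n$ satisfies $\mathbb E|X|\le n\le3NT$.

*The posterior.* An observer sees all outcomes. After each batch of second parts, the observer also learns the statuses of all samples in that batch. The outcomes of second and third parts add nothing to these statuses.

Call a first part *open* if it tested positive and none of its members has been revealed as positive. If $W$ is its set of unrevealed members, put $z(W)=1-\prod_{i\in W}q_i$. First parts are pairwise disjoint. The observer's posterior on the unrevealed, uncleared samples is therefore the prior, conditioned on each open $W$ containing a positive.

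We use $K+1$ checkpoints: the start of each batch of second parts, and the end of the run. Let $i$ be a sample whose first part is positive. Assign it to the checkpoint of its second test, or to the last checkpoint if it has no second test. At that checkpoint, set $z_i=z(W)$ if its first part is open, and $z_i=1$ otherwise. Its posterior probability of being positive is then $g_i=p_i/z_i$.

*First bound.* We claim that
$$\mathbb E\sum_{i\in X}\sqrt{z_i/p_i}\ \le\ 3n.\tag{17}$$
A positive with no second test has $g_i=1$, so such samples contribute at most $n$. The other positives contribute $\mathbb E\sum\sqrt{g_i}$, where the sum is over all members of second parts.

Consider a second part with $b$ members. Let $G$ be the sum of their $g_i$, and let $\pi$ be its posterior probability of testing positive. Any two members are both positive with probability at most $g_ig_{i'}$. The second moment inequality then gives $\pi\ge G/(1+G)$, and so
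$$\sum_i\sqrt{g_i}\le\sqrt{bG}\le\sqrt{b\pi(1+G)}\le\tfrac12(b\pi+1+G).$$
Summed over second parts, $b\pi$ has expectation at most $n+\mathbb E|X|\le2n$, by (F3). The terms $1$ and $G$ each have expected sum at most $n$. This proves (17).

*Second bound.* We claim that
$$\mathbb E\sum_{i\in X}1/z_i\ \le\ (2K+3)\,n.\tag{18}$$
For each first part, consider $\mathbf 1\{\text{open}\}/z(W)$, taken as zero when the part is not open. Its conditional mean is $1$ when the part is tested. When a subset $W_0\subseteq W$ is revealed, the part stays open with probability at most $z(W\setminus W_0)/z(W)$. The quantity is therefore a supermartingale. At every checkpoint, it follows that
$$\mathbb E\sum_{W\text{ open}}1/z(W)\le n .$$

An open $W$ contains $m/z(W)$ positives in conditional expectation, where $m=\sum_{i\in W}p_i$. Since $z(W)\ge m/(1+m)$,
$$\frac m{z(W)^2}\le\frac1{z(W)}+\frac m{z(W)}.$$
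The open parts at each checkpoint thus contribute at most $n+\mathbb E|X|\le2n$ to (18). The positives whose first parts are not open contribute at most $n$ in total. This proves (18).

*Conclusion.* By Hölder's inequality, (17) and (18),
$$\sum_ip_i^{2/3}=\mathbb E\sum_{i\in X}\Big(\frac{z_i}{p_i}\Big)^{1/3}\Big(\frac1{z_i}\Big)^{1/3}\le(3n)^{2/3}\big((2K+3)n\big)^{1/3}.$$
Since $NS\le3\sum_ip_i^{2/3}$ and $n\le3NT$, we obtain $S\le19(2K+3)^{1/3}T$. ∎
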